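# A Short Proof of the Validity of Decomposition Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main theorem of Hallgren and Koski on Decomposition sampling, a method that merges independent samplers running on overlapping parts of the sample space. Each iteration is read as a step of rejection sampling. Exactness, the comparison with Metropolis–Hastings, and convergence under estimated weights then follow from one inequality. The original proof does not distinguish a draw from iteration $M$ from the $M$'th entry of the merged list. For list entries, a three-state example shows that exactness and the comparison are false. We prove that convergence survives, and that deleting a short random initial segment restores the other two claims.

**Keywords** Decomposition sampling · Metropolis–Hastings · Rejection sampling · Total variation

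## 1 Introduction

A Metropolis–Hastings (MH) chain, see Metropolis et al (1953) and Hastings (1970), is computed one step at a time and may take long to cross the sample space. Hallgren and Koski (2014), hereafter HK, propose to run one chain on each of several overlapping parts, discard some of the draws, and merge the rest. Their main theorem, Proposition 1, states that the merged sample has the right distribution.

Recombining local samples is an older idea, which includes the umbrella sampling of Torrie and Valleau (1977). VanDerwerken and Schmidler (2013) and Park (2026) use disjoint parts. For overlapping parts, Dinner et al (2020) prove consistency and a central limit theorem, and Lee et al (2026) bound the relative error. These results concern weighted averages. For the law of a merged draw we know of no proof other than that of HK.

That proof consists of separate computations for exact draws, Markov draws and estimated weights. It also needs an auxiliary assumption comparing the local chains to the global one. We keep its partition identity and its term-by-term comparison, and add two observations: an iteration is a rejection step, and normalizing a measure never moves it further from a probability measure. One inequality then replaces the three computations, and the auxiliary assumption is met by an explicit choice of samplers. The weights may even be estimated from the trajectories being merged.

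The words "$M$'th draw" have two possible meanings, and we treat both. There are three results.

1. Proposition 1 proves all claims of the theorem for the distribution that HK compute with, that of a draw from a given iteration. This is the short proof.
2. Proposition 2 concerns the $M$'th entry of the merged list, which the argument of HK does not reach. Here two of the claims are false as stated. We prove the third, and prove all three after a random start.
3. Proposition 3 gives the accompanying results of HK on estimation. A boundedness argument replaces their three lemmas on recursions and inverse binomial moments.

Section 2 describes the algorithm and the claims, and Section 3 gives the counterexamples. The results are stated in Appendix A and proved in Appendix B.

## 2 Decomposition Sampling

Let $\pi$ be a probability measure on $\mathsf S$. Let $C_1,\dots,C_W$ be a *saturated linked cover*: the sets cover $\mathsf S$, and every $C_j$ and every overlap $\Delta_j=C_j\cap C_{j+1}$, $j<W$, has positive probability. Put

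$$p_j=\pi(C_j),\qquad p_*=\max_j p_j,\qquad \pi_j=\pi(\cdot\mid C_j),\qquad D_j=C_j\setminus\bigcup_{i<j}C_i .$$

The sets $D_j$ partition $\mathsf S$, so

$$\pi(A)=\sum_{j=1}^W p_j\,\pi_j(A\cap D_j). \tag{1}$$

We write $\mathcal L(X)$ for the law of $X$, and $\|\rho-\nu\|=\sup_A|\rho(A)-\nu(A)|$ for finite measures.

### 2.1 Merging

Agent $j$ runs a sampler $\xi^j$ on $C_j$. The vector $\xi_0$ of starting points has an arbitrary law $\mu$, and given $\xi_0$ the agents run independently. The draws are *exact* if each $\xi_k^j$, $k\ge1$, has law $\pi_j$ given the past. For positive, possibly random, weights $w_j$, put $a_j=w_j/\max_r w_r$. The *true weights* are $w_j=p_j$.

> **Algorithm 1** Decomposition sampling (HK)
>
> For $k=1,2,\dots$:
>
> 1. Each agent $j$ draws $\xi_k^j$ and a uniform variable $U_k^j$ on $[0,1]$.
> 2. The draw is *kept* if $\xi_k^j\in D_j$ and $U_k^j<a_j$.
> 3. The kept draws are appended to the list $\eta$, in the order given by a uniform permutation $\sigma_k$ of the agents.

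We also let $J_k$ be uniform on $\{1,\dots,W\}$. The variables $U_k^j,\sigma_k,J_k$ are mutually independent, and independent of the pair (trajectories, weights).

### 2.2 The $M$'th draw

Pick an agent at random in iteration $M$, and condition on its draw being kept. The resulting law is

$$\pi_\eta^M(A)=\mathbb P\big(\xi_M^{J_M}\in A\ \big|\ \xi_M^{J_M}\text{ is kept}\big).$$

If the condition has probability zero, let $\pi_\eta^M$ be any probability measure. With the true weights, $\pi_\eta^M$ is the normalization of

$$A\longmapsto\sum_{j=1}^W p_j\,\mathbb P(\xi_M^j\in A\cap D_j). \tag{2}$$

HK use this mixture as the law of the $M$'th draw throughout their proof, see their Section B.1 and Equation (12). Its total mass need not be one. Our bound holds both before and after normalization.

Their theorem makes three claims.

**(a) Exactness.** Exact draws and true weights give a sample from $\pi$.

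**(b) Comparison.** Given any MH chain $\zeta$ on $\mathsf S$, with $\pi_\zeta^M=\mathcal L(\zeta_M)$, one can construct $\eta$ from $\pi_j$-irreducible samplers so that

$$\|\pi_\eta^M-\pi\|\le\|\pi_\zeta^M-\pi\|\sum_{j=1}^W p_j. \tag{3}$$

**(c) Convergence.** The error tends to zero as $M\to\infty$, also when the true weights are replaced by consistent estimates.

The second reading puts the law of the list entry $\eta_M$ in place of $\pi_\eta^M$. For it we use a *random start*. Let $\tau$ be the first $k$ for which the draw of agent $J_k$ is kept, delete all entries before that draw, and renumber the list.

### 2.3 Estimating the weights

Let $f_j$ be the empirical distribution of $\xi_1^j,\dots,\xi_M^j$. The estimates of HK are

$$r_1=1,\qquad r_j=r_{j-1}\frac{f_{j-1}(\Delta_{j-1})}{f_j(\Delta_{j-1})},\qquad w_j^M=\frac{r_j}{\sum_s r_sf_s(D_s)}. \tag{4}$$

The estimation *fails* if one of the overlap frequencies is zero, and we then set every $w_j^M=1$. The denominator of $w_j^M$ is the one used in their proof. Their Algorithm 3 prints $C_s\setminus C_{s-1}$ for $D_s$, which is the same set when only neighbouring parts overlap.

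## 3 Examples and results

### 3.1 Discrete Sample Space

Take

$$\mathsf S=\{1,2,3\},\qquad \pi=\left(\tfrac7{12},\tfrac1{12},\tfrac13\right),\qquad C_1=\{1,2\},\qquad C_2=\{2,3\}.$$

The true weights give $a_1=1$ and $a_2=5/8$. The draw of agent 1 is always kept. Hence $\eta_1=3$ requires the first draw of agent 2 to be kept and listed first. Whatever the samplers,

$$\mathbb P(\eta_1=3)\le\tfrac5{16}<\tfrac13 .$$

If $\zeta$ proposes independently from $\pi$, the right side of (3) is zero. Thus **claims (a) and (b) are false for the entries of the unmodified list**.

The same space exposes a gap in the original proof of (b). To satisfy their Assumption 1, HK argue that conditioning on a part cannot increase the distance to the target. But $\nu=(\frac23,0,\frac13)$ has $\|\nu-\pi\|=\frac1{12}$ and $\|\nu(\cdot\mid C_1)-\pi_1\|=\frac18$. The correct bound is given in the remark in Section B.1.

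### 3.2 Periodic Samplers

Keep the cover and let $\pi$ be uniform. Let each agent always propose the other point of its part. Every proposal is accepted, and both MH chains are irreducible. From a fixed start, the trajectories and the number of kept draws in each iteration are deterministic. No iteration contributes both 1 and 2, so the error is at least $1/3$ for every $M$, in either reading.

Convergence for arbitrary irreducible MH chains therefore requires aperiodicity, which HK leave implicit.

### 3.3 Discussion and Developments

Claim (b) asserts only that suitable samplers exist. It does not guarantee a speedup for given samplers. For those, the informative statement is inequality (5) below.

For list entries we allow weights that are deterministic, as in the proof of HK, or that come from an independent pilot run. We make no claim about list entries when the weights are computed from the trajectories being merged.

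## A Theoretical Results

Call a Markov chain *ergodic* if, from every starting point, its law converges in total variation to its invariant law. By dominated convergence the same then holds from every initial law.

We use the following standard facts for chains with an invariant probability measure on a countably generated $\sigma$-algebra. Such a chain is *Harris recurrent* if, from every starting point, it almost surely visits every set of positive invariant measure infinitely often.

* **(F1)** A chain is ergodic if and only if it is Harris recurrent and aperiodic (Roberts and Rosenthal 2006, Theorem 6).
* **(F2)** An MH chain is reversible. If it is irreducible, and its proposals have densities with respect to the target, it is Harris recurrent (Tierney 1994; Roberts and Rosenthal 2006, Theorem 8).
* **(F3)** A Harris recurrent chain obeys the strong law of large numbers for every integrable function and every initial law (Meyn and Tweedie 1993, Theorem 17.1.7).

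MH chains are understood to have proposal densities as in (F2), so irreducible aperiodic MH chains are ergodic. HK cite the same convergence theorem and strong law.

**Proposition 1** *Let $\varepsilon_j^M=\|\mathcal L(\xi_M^j)-\pi_j\|$. For all samplers, weights, $\mu$ and $M\ge1$,*

$$\|\pi_\eta^M-\pi\|\le\sum_{j=1}^W p_j\,\varepsilon_j^M+\sum_{j=1}^W\mathbb E\,|p_*a_j-p_j|. \tag{5}$$

*Consequently:*

*(a) With exact draws and true weights, $\pi_\eta^M=\pi$ for every $M$.*

*(b) With true weights, (3) holds whenever $\max_j\varepsilon_j^M\le\|\pi_\zeta^M-\pi\|$. For every $\zeta$ there are $\pi_j$-irreducible, ergodic MH samplers for which this is so for all $M$ and $\mu$. If $\zeta$ is ergodic, both sides of (3) then tend to zero.*

*(c) If the samplers are ergodic and the weights satisfy $w_j^M\to p_j$ in probability, then $\|\pi_\eta^M-\pi\|\to0$. The weights may depend on the trajectories in any way.*

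The next proposition concerns the second reading. It is not needed for Proposition 1.

**Proposition 2** *Let $\eta_M$ be the $M$'th entry of the list.*

1. *With exact draws, true weights and the random start, $\mathcal L(\eta_M)=\pi$ for every $M$. In particular $\mathcal L(\eta_M)$ satisfies (3) for every $\zeta$. Moreover $\mathbb E\tau=Wp_*\le W$.*
2. *Let the samplers be reversible and ergodic, for instance irreducible aperiodic MH chains. Let the weights $w^M$ be independent of the trajectories, with $w_j^M\to p_j$ in probability. Then $\|\mathcal L(\eta_M)-\pi\|\to0$, with or without the random start.*

Finally, the estimates (4) are consistent, so they can be used as weights.

**Proposition 3** *Let the draws be exact or come from irreducible MH chains, and let $h\in L^1(\pi)$. Almost surely,*

$$w_j^M\to p_j,\qquad w_j^Mf_j(D_j)\to\pi(D_j),\qquad \sum_{j=1}^W w_j^M\int_{D_j}h\,df_j\to\int h\,d\pi. \tag{6}$$

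*If the draws are exact, or if $D_j=C_j\setminus C_{j-1}$ for all $j\ge2$, the variances of the first two estimates tend to zero. This also holds conditionally on no failure.*

In the last estimate of (6), Algorithm 2 of HK prints the weight $\pi(D_j)$ where $p_j$ is needed. With $h=1$, the printed version converges to $14/15$ in the example of Section 3.1.

## B Proofs

### B.1 Proof of Proposition 1

We start with an elementary fact about normalization.

**Lemma 1** *If $\nu$ is a probability measure and $\rho$ is a finite nonzero measure, then $\bar\rho=\rho/\rho(\mathsf S)$ satisfies $\|\bar\rho-\nu\|\le\|\rho-\nu\|$.*

*Proof* Taking complements shows that $\|\bar\rho-\nu\|=\sup_A(\bar\rho-\nu)(A)=\sup_A(\nu-\bar\rho)(A)$. If $\rho(\mathsf S)\ge1$, use $\bar\rho\le\rho$ in the first supremum. Otherwise use $\bar\rho\ge\rho$ in the second. ∎

By definition, $\pi_\eta^M$ is the normalization of

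$$\rho(A)=Wp_*\,\mathbb P\big(\xi_M^{J_M}\text{ is kept and lies in }A\big)=\sum_j\mathbb E\big[p_*a_j\,\mathbb I(\xi_M^j\in A\cap D_j)\big].$$

Replacing $p_*a_j$ by $p_j$ changes the $j$'th term by at most $\mathbb E|p_*a_j-p_j|$. Then replacing $\mathcal L(\xi_M^j)$ by $\pi_j$ changes it by at most $p_j\varepsilon_j^M$. By (1), the sum has become $\pi(A)$. So the right side of (5) bounds $\|\rho-\pi\|$, and Lemma 1 gives (5). If $\rho=0$, that bound is at least one and (5) is trivial.

With true weights the second sum in (5) vanishes. This gives (a) and the first sentence of (b). For the existence claim, let agent $j$ run the MH chain with independent proposals from $\pi_j$. It accepts every proposal, so it is $\pi_j$-irreducible and ergodic, and $\varepsilon_j^M=0$ for all $M\ge1$ and all $\mu$.

For (c), ergodicity gives $\varepsilon_j^M\to0$. The variables $p_*a_j$ are bounded and tend to $p_j$ in probability, so the second sum tends to zero as well. ∎

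*Remark* The samplers can also be built from $\zeta$ alone, as HK intend. Let $\nu=\pi_\zeta^L$ give positive mass to every $C_j$, and let agent $j$ generate independent copies of $\zeta_L$ until one lies in $C_j$. Lemma 1, applied to $\nu(\cdot\cap C_j)/p_j$ and $\pi_j$, gives

$$p_j\,\|\nu(\cdot\mid C_j)-\pi_j\|\le\|\nu-\pi\|.$$

With true weights, (5) yields $\|\pi_\eta^M-\pi\|\le W\|\pi_\zeta^L-\pi\|$. If $\zeta$ is ergodic, this implies (3) for all large $L$. In the case $\pi_\zeta^M=\pi$, any $L\ge M$ will do.

### B.2 Proof of Proposition 2

We write the list as a function of a Markov chain. This is the tower construction of Kakutani (1943), which Andral et al (2024) use for replicated MCMC draws. The general theory is that of Markov renewal processes, see Alsmeyer (1994).

**The chain.** Fix $a\in(0,1]^W$. Let $Z_k=(\xi_k,U_k,\sigma_k)$ be the record of iteration $k$, whose law does not depend on $a$. Let $\lambda$ be the product of $\pi_1,\dots,\pi_W$ and the laws of $U_k$ and $\sigma_k$. As a product of reversible ergodic chains, $Z$ is reversible and ergodic with invariant law $\lambda$.

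Let $I_j(z)$ indicate that draw $j$ of the record $z$ is kept. Put $N=\sum_jI_j$ and $G=\{N>0\}$. Since $D_1=C_1$, we have $\lambda(G)\ge a_1>0$. By (F1) the list is almost surely infinite.

Let $Y_n=(z,j)$ be the record and the agent that supplied $\eta_n$. By the strong Markov property, $Y$ is a Markov chain on $\{(z,j):I_j(z)=1\}$. It moves to the next kept draw of the same record or, if there is none, to the first kept draw of the next record in $G$.

Let $\Pi$ be the law of $(Z,J)$ given $I_J(Z)=1$, where $Z\sim\lambda$ and $J$ is an independent uniform agent. With true weights, the draw of agent $J$ has law $\pi$ under $\Pi$, by Proposition 1(a).

**Invariance.** Under $\Pi$, every kept draw of $z$ carries the same mass, proportional to $\lambda(dz)$. A step within a record passes this mass to the next kept draw. It remains to check the mass arriving at first kept draws. For $F\subset G$, reversing paths gives

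$$\mathbb P_\lambda(Z_0\in G,\ \text{the first return to }G\text{ lies in }F)=\mathbb P_\lambda(Z_0\in F,\ Z\text{ returns to }G)=\lambda(F).$$

So $\Pi$ is invariant for $Y$.

**Part 1.** With exact draws the pairs $(Z_k,J_k)$ are i.i.d. The random start is then rejection sampling from $\Pi$, and by (1) its success probability is $1/(Wp_*)$. Thus $Y_1$ has law $\Pi$, and so has every $Y_M$. This proves part 1. Starting a regenerative process in stationarity by such a length-biased choice is known, see Asmussen et al (1992).

**Part 2, true weights.** If $\Pi(E)>0$, the records having a kept draw in $E$ form a set of positive $\lambda$-measure, which $Z$ visits infinitely often. So $Y$ is Harris recurrent. By (F1), it is ergodic once it is shown to be aperiodic.

Suppose that $Y$ moves cyclically through $d\ge2$ disjoint sets of positive measure. Their union cannot be left, so by recurrence it has $\Pi$-measure one. For $\lambda$-almost every $z\in G$, let $g(z)$ be the index of the set containing the first kept draw of $z$. Take $Z$ stationary. Almost surely on $\{Z_0,Z_1\in G\}$,

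$$g(Z_1)-g(Z_0)\equiv N(Z_0)\pmod d.$$

By reversibility the same holds with $Z_0$ and $Z_1$ exchanged. Adding the two congruences gives, on that event,

$$T_1+\dots+T_W\equiv0\pmod d,\qquad T_j=I_j(Z_0)+I_j(Z_1).$$

The $T_j$ are independent. The event $\{T_1=2\}$ has probability $a_1^2>0$ and implies $Z_0,Z_1\in G$. Hence $T_2+\dots+T_W$ is almost surely constant modulo $d$, and by independence so is each of its terms.

Fix $j\ge2$. Since $1$ is congruent to neither $0$ nor $2$, either $T_j=1$ almost surely or $T_j\in\{0,2\}$ almost surely. The stationary sequence $I_j(Z_k)$ therefore alternates or is constant. In both cases $I_j(Z_{2k})=I_j(Z_0)$. By ergodicity, its mean $b=a_j\pi_j(D_j)$ satisfies

$$b=\mathbb E[I_j(Z_0)I_j(Z_{2k})]\xrightarrow[k\to\infty]{}b^2.$$

Since $\pi(\Delta_{j-1})>0$ we have $b<1$, and so $b=0$.

As this holds for all $j\ge2$, we get $\pi(C_1)=1$ and $a_1=1$. Then the stationary chain $Y$ is just $(Z_n,1)$, which is aperiodic. This contradiction shows that $Y$ is ergodic.

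**Part 2, estimated weights.** We use the monotonicity argument behind Dini's theorem, familiar from adaptive MCMC, see Roberts and Rosenthal (2007). Show the dependence on $a$ by a superscript, and put

$$e_n(a)=\|\mathcal L(Y_n^a)-\Pi^a\|.$$

By invariance, $e_n(a)$ is nonincreasing in $n$.

For fixed $a$ and $n$, almost surely no $U_k^j$ equals $a_j$, and finitely many iterations determine $Y_n^a$. Hence $Y_n^{a'}=Y_n^a$ for all $a'$ in a random neighbourhood of $a$. The same holds for the indicator $I_J(Z)$ defining $\Pi^a$. So $\mathcal L(Y_n^a)$ and $\Pi^a$ are continuous in $a$ in total variation.

Let $a^*$ correspond to the true weights. For $M\ge n$,

$$\|\mathcal L(\eta_M^a)-\pi\|\le\|\mathcal L(Y_M^a)-\Pi^{a^*}\|\le e_n(a)+\|\Pi^a-\Pi^{a^*}\|.$$

The right side is bounded and continuous in $a$. The estimated $a$ is independent of the run and tends to $a^*$ in probability. Conditioning on it and taking expectations gives

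$$\limsup_{M\to\infty}\|\mathcal L(\eta_M)-\pi\|\le e_n(a^*).$$

Since $Y^{a^*}$ is ergodic, $e_n(a^*)\to0$ whatever the law of $Y_1$. This covers the list both with and without the random start. ∎

### B.3 Proof of Proposition 3

Almost sure convergence follows from the strong law, as in HK and Dinner et al (2020). By (F2) and (F3), each empirical average converges to its $\pi_j$-mean. In particular the estimation eventually stops failing. Since

$$\frac{\pi_{j-1}(\Delta_{j-1})}{\pi_j(\Delta_{j-1})}=\frac{p_j}{p_{j-1}},$$

we get $r_j\to p_j/p_1$. By (1), $\sum_sr_sf_s(D_s)\to1/p_1$, and the three limits in (6) follow.

For the variances it suffices to bound $\mathbb E(w_j^M)^4$ uniformly in $M$. The first two limits in (6) then hold in $L^2$. This remains true after conditioning on no failure, an event whose probability tends to one.

Suppose first that $D_j=C_j\setminus C_{j-1}$ for all $j\ge2$. When the estimation does not fail, $r_1=r_1f_1(D_1)$ and

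$$r_j=r_jf_j(D_j)+r_{j-1}f_{j-1}(\Delta_{j-1})\le r_jf_j(D_j)+r_{j-1}.$$

By induction $r_j\le\sum_{s\le j}r_sf_s(D_s)$. So $w_j^M\le1$ always.

Suppose instead that the draws are exact and $W\ge2$. The denominator of $w_j^M$ is at least $r_1f_1(D_1)=1$, and each ratio of frequencies in (4) is at most $M$. So $w_j^M\le M^W$. Put $c=\frac12\min_{j\ge2}\pi_j(\Delta_{j-1})$. If every $f_j(\Delta_{j-1})\ge c$, then $w_j^M\le c^{-W}$. By Hoeffding (1963), an average of $M$ independent indicators falls more than $c$ below its mean with probability at most $e^{-2c^2M}$. Therefore

$$\mathbb E(w_j^M)^4\le c^{-4W}+WM^{4W}e^{-2c^2M},$$

which is bounded in $M$. ∎
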